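# A Cubic Law for the Descent Parameter of a Three-Term Conjugate Gradient-Based Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term projection method of Koorapetse and Kaelo is known to converge on solvable Lipschitz monotone equations when its parameter $\mu$ exceeds $1$. We determine, up to an absolute constant, how far this restriction can be relaxed uniformly in the line search constants. Let $r$ be the shift in the secant vector and $\kappa$ the initial step length. Sufficient descent and global convergence hold whenever $\mu\ge\min\{0.26,(r\kappa)^3\}$. Conversely, there is an absolute constant $c_0>0$ such that, if $\mu\le c_0\min\{1,(r\kappa)^3\}$, the method breaks down on some equation of this class for every sufficiently small line search constant $\sigma$. For large $r\kappa$ the threshold lies between $0.2505$ and $0.26$. We also raise the descent constant from $1-1/\mu$ to $1-1/(4\mu)$ for $\mu\ge0.26$. For $0.26\le\mu<\sqrt3$, this is the best constant depending on $\mu$ alone.

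**Keywords:** nonlinear monotone equations, derivative-free, sufficient descent, global convergence, counterexample.

**AMS Subject Classification:** 90C30; 90C56; 65K05; 65H10; 47H05.

## 1 Introduction

Projection methods of conjugate gradient type use only function values and a few stored vectors to solve

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge0,\quad\forall x,y\in\mathbb R^n.$$

They rest on the hyperplane technique of Solodov and Svaiter [10]. A line search along a direction $d_k$ gives a point $z_k=x_k+\alpha_kd_k$, and the new iterate is

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k). \tag{1.2}$$

With $F_k=F(x_k)$, the main requirement on the direction is the sufficient descent condition

$$F_k^Td_k\le-\tau\|F_k\|^2,\quad\tau>0. \tag{1.3}$$

General convergence frameworks, such as the one used by Jin, Wang and Deng [3], take (1.3) as a hypothesis. It has to be proved separately for each direction, and this is usually done by algebra alone.

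A well-known example from optimization is due to Hager and Zhang [1, 2]. For gradients $g_k$ and $y_{k-1}=g_k-g_{k-1}$, their parameter

$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-\mu\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2}$$

gives sufficient descent with $\tau=1-1/(4\mu)$ for every $\mu>1/4$, by completion of a square.

For problem (1.1), Koorapetse and Kaelo [5] combined a parameter modelled on that of Zheng and Zheng [11] with a third term built from a vector used in [7, 8]. They proved (1.3) with $\tau=1-1/\mu$, and hence global convergence, for $\mu>1$. Their proof of (1.3) discards the third term and makes no use of monotonicity. We know of no sharper analysis of this direction.

In this paper we show that the third term cancels most of the ascent that the second term can cause. The cancellation depends on the inequality $F_k^T(x_k-z_{k-1})\ge0$, which follows from monotonicity and (1.2). It allows $\mu>1$ to be replaced by

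$$\mu\ge\min\{0.26,(r\kappa)^3\},$$

where $r$ and $\kappa$ are two other parameters of the method. For $r=10^{-3}$ and $\kappa=1$, for example, every $\mu\ge10^{-9}$ is admissible.

We then construct equations showing that, if all line search constants are to be covered, the exponent $3$ is exact and $0.26$ cannot be lowered to $0.2505$. In particular, the Hager–Zhang constant is valid for this method when $\mu\ge0.26$, but not for all $\mu>1/4$.

Section 2 recalls the method. Section 3 proves convergence on the enlarged range, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Algorithm

The direction proposed in [5] is

$$d_k=\begin{cases}-F_k,&k=0,\\-F_k+\beta_kd_{k-1}-\theta_kw_{k-1},&k\ge1,\end{cases} \tag{2.1}$$

where

$$\beta_k=\frac{\|F_k\|^2-\frac{\|F_k\|}{\|F_{k-1}\|}|F_k^TF_{k-1}|}{\mu\|F_k\|\|d_{k-1}\|-F_{k-1}^Td_{k-1}},\qquad\theta_k=\frac{F_k^Tw_{k-1}}{\mu\|w_{k-1}\|^2}, \tag{2.2}$$

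$s_{k-1}=x_k-x_{k-1}$ and $w_{k-1}=F_k-F_{k-1}+rs_{k-1}+d_{k-1}$. We leave the method unchanged, except that any $\mu>0$ is allowed.

*Algorithm 1* [TCGM of [5]].

1. Choose $x_0\in\mathbb R^n$, numbers $\mu,r,\sigma,\kappa>0$ and $\rho\in(0,1)$. Put $k=0$.
2. Stop if $F_k=0$. Otherwise form $d_k$ from (2.1)–(2.2).
3. Let $\alpha_k$ be the largest $\alpha\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ with
$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{2.3}$$
4. Put $z_k=x_k+\alpha_kd_k$ and stop if $F(z_k)=0$. Otherwise obtain $x_{k+1}$ from (1.2), increase $k$ by one and return to Step 2.

We work with the same class of problems as [5].

ASSUMPTION 1.

- (i) $F$ is monotone on $\mathbb R^n$.
- (ii) $F$ is Lipschitz continuous on $\mathbb R^n$, with some constant $L$.
- (iii) Equation (1.1) has a solution.

We say that Algorithm 1 *breaks down* at iteration $k$ if $F_k\ne0$, $d_k\ne0$ and $F_k^Td_k\ge0$. By monotonicity, the left side of (2.3) is then nonpositive for every $\alpha>0$, so Step 3 never ends.

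Replacing $F(x)$ by $F(\kappa x)$ and $x_k$ by $x_k/\kappa$ changes the parameters $(r,\sigma,\kappa)$ into $(r\kappa,\sigma\kappa,1)$. We may therefore define $\mu_*(r\kappa)$ as the infimum of all $\bar\mu>0$ with the following property: for all $\mu\ge\bar\mu$, all $\sigma$ and $\rho$, every problem satisfying Assumption 1 and every $x_0$, Algorithm 1 stops at a solution or converges to one. The analysis in [5] gives $\mu_*\le1$.

## 3 Convergence analysis

We begin with the information supplied by one projection step.

**Lemma 1.** *Let Assumption 1 hold and let $F_{k-1}^Td_{k-1}<0$. Then $\alpha=\alpha_{k-1}$ and $x_k$ are well defined, and $s=s_{k-1}$, $d=d_{k-1}$ satisfy*

$$\|s\|\le\alpha\|d\|,\qquad\|s-\alpha d\|\le\alpha\|d\|,\qquad\sigma\alpha\|d\|^2\le-F_{k-1}^Td, \tag{3.1}$$

$$F_k^T(s-\alpha d)\ge0. \tag{3.2}$$

*Moreover, $w_{k-1}$ and $w_{k-1}-rs$ are nonzero.*

*Proof.* By continuity, (2.3) holds for small steps, and it forces $F(z_{k-1})^Td<0$. By (1.2), $s$ is the orthogonal projection of $\alpha d$ onto the line spanned by $F(z_{k-1})$. This gives the first two inequalities in (3.1), and also $s^Td>0$. The third follows from (2.3) and monotonicity.

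The vector $x_k-z_{k-1}=s-\alpha d$ is orthogonal to $F(z_{k-1})$, so monotonicity at $x_k$ and $z_{k-1}$ gives (3.2). Finally, $s^Tw_{k-1}\ge s^T(w_{k-1}-rs)\ge s^Td>0$. $\square$

The following notation will be used for a single iteration with $F_{k-1}^Td_{k-1}<0$ and $F_k\neq0$. Divide $F_{k-1},F_k,d_{k-1},s_{k-1},w_{k-1}$ by $\|F_{k-1}\|$ and call the results $g,fu,d,s,w$, where $\|g\|=\|u\|=1$ and $f>0$. Thus $w=fu-g+d+rs$. A hat denotes normalization to unit length. Put

$$\delta=\|d\|,\quad D=-g^Td,\quad a=u^T\hat d,\quad c=u^Tg,\quad\gamma=u^T\hat w,$$

$$b_0=\frac{\mu f\delta}{\mu f\delta+D},\qquad b=(1-|c|)b_0\in[0,1).$$

Then (2.1)–(2.2) give

$$\frac{d_k}{\|F_k\|}=-u+\frac{b\hat d-\gamma\hat w}{\mu},\qquad-\frac{F_k^Td_k}{\|F_k\|^2}=1-\frac{ab-\gamma^2}{\mu}. \tag{3.3}$$

Since $\|\gamma\hat w-u/2\|=1/2$, it follows that

$$\Big\|d_k+\Big(1+\frac1{2\mu}\Big)F_k\Big\|\le\frac3{2\mu}\|F_k\|,\qquad\|d_k\|\le\Big(1+\frac2\mu\Big)\|F_k\|. \tag{3.4}$$

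Both bounds also hold for $k=0$. The second one appears in [5].

**Lemma 2.** *Let Assumption 1 hold and let $\mu\ge0.26$. Then every direction generated by Algorithm 1 satisfies*

$$F_k^Td_k\le-\Big(1-\frac1{4\mu}\Big)\|F_k\|^2. \tag{3.5}$$

*Proof.* The case $k=0$ is clear. Assume $D\ge1-1/(4\mu)$. By (3.3) we must show that $ab-\gamma^2\le1/4$, and we may suppose $a>0$.

Let $\bar w=fu-g+d$ and $\bar\gamma=\max\{0,u^T\bar w/\|\bar w\|\}$. Lemma 1 gives $u^Ts\ge\alpha a\delta\ge a\|s\|$. If $\bar\gamma>0$, then $u^Tw\ge\min\{a,\bar\gamma\}(\|\bar w\|+r\|s\|)$. Hence $|\gamma|\ge\min\{a,\bar\gamma\}$ in all cases. As $ab-a^2\le1/4$, it remains to prove

$$(1-|c|)y-\bar\gamma^2\le\tfrac14,\qquad\text{where } y=ab_0. \tag{3.6}$$

Put $m=f+a\delta$ and $K=D/\mu$, so that $u^T\bar w=m-c$ and $b_0=f\delta/(f\delta+K)$. Each of the following conditions implies (3.6):

- (a) $\bar\gamma\ge(1-|c|)y$;
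- (b) $c\ge0$, and $yW\le m$ for some $W\ge\max\{2,\|\bar w\|\}$.

For (a), use $\bar\gamma-\bar\gamma^2\le1/4$. Under (b) we have $\bar\gamma\ge y-c/2$. If $y\le c/2$, then $(1-c)y\le1/8$. Otherwise the left side of (3.6) is at most $(1-c)y-(y-c/2)^2=y-y^2-c^2/4\le1/4$.

*Case 1: $0.26\le\mu\le5/2$.* On this interval $6\mu^2-17\mu+4\le0$, which is equivalent to $(1-\frac1{4\mu})(\frac8\mu-2)\ge1$. Therefore $8K\ge1+2D$. Set

$$\Sigma=f+\delta,\qquad W=\sqrt{\Sigma^2+8K},\qquad V=\Sigma+4K/\Sigma\ge W.$$

From $f\delta\le\Sigma^2/4$ and $a\Sigma\le m$ we get $y\le m/V\le m/W$. Also

$$\|\bar w\|^2=\|fu+d\|^2+1+2D-2fc\le W^2-2fc.$$

If $c\le0$, then $\|\bar w\|\le W+|c|$, so $\bar\gamma\ge(yW+|c|)/(W+|c|)\ge y$ and (a) holds. If $c>0$ and $\Sigma\ge2$, then (b) holds.

If $c>0$ and $\Sigma<2$, put $Y=m/V$. Since $m-c\le W\bar\gamma$,

$$(1-c)y-\bar\gamma^2\le(1-m+W\bar\gamma)Y-\bar\gamma^2\le Y-\Big(V-\frac{W^2}4\Big)Y^2.$$

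This is at most $Y-Y^2\le1/4$, because $8K\ge1$ and

$$4V-W^2-4=\frac{2-\Sigma}{\Sigma}\big(8K-\Sigma(2-\Sigma)\big)\ge0.$$

*Case 2: $\mu>5/2$.* Let $\vartheta$ be the angle between $d$ and $-g$. By (3.4) at index $k-1$,

$$\sin\vartheta\le\frac3{2\mu+1}\le\frac12,\qquad\mu\tan\vartheta\le\frac{3\mu}{\sqrt{4\mu^2+4\mu-8}}\le\frac32.$$

Put $t=a-\max\{-c,0\}$. Resolving $\hat d$ along $g$ shows that $t\le\sin\vartheta$. If $t\le0$, then $-c\ge a$, so $u^T\bar w\ge a(f+1+\delta)\ge a\|\bar w\|$ and (a) holds.

Let $t>0$. We have $K=\delta\cos\vartheta/\mu\ge2t\delta/3$, $t\le1/2$ and $\delta\ge D\ge0.9$. Hence

$$\frac{f+t\delta}{tb_0}=\frac ft+\delta+\frac K{t\delta}+\frac Kf\ge f+\delta+\frac23+\frac f{2t}+\frac{2t\delta}{3f}\ge f+\delta+\frac32,$$

where the last step uses the arithmetic–geometric mean inequality. If $c\ge0$, then $t=a$, and (b) holds with $W=f+\delta+3/2$. If $c<0$, then

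$$\bar\gamma\ge\frac{f+|c|+a\delta}{f+1+\delta}=|c|+\frac{(1-|c|)f+t\delta}{f+1+\delta}\ge|c|+(1-|c|)tb_0\ge(1-|c|)y,$$

which is (a). $\square$

For small $\mu$, the induction must control the length of the direction together with its descent. We do this by confining the direction to a ball.

**Lemma 3.** *Let Assumption 1 hold and let $0<\mu\le0.26$. Suppose that $r\kappa\le\mu^{1/3}$ or $r\mu^{2/3}\le\sigma$. Then every direction generated by Algorithm 1 satisfies*

$$\|\mu d_k+(1+\mu)F_k\|^2\le(1+\mu)\|F_k\|^2, \tag{3.7}$$

*or equivalently*

$$F_k^Td_k\le-\frac12\|F_k\|^2-\frac{\mu}{2(1+\mu)}\|d_k\|^2. \tag{3.8}$$

*Proof.* The equivalence follows by expanding the square, and (3.7) is clear for $k=0$. Assume (3.8) at index $k-1$. With

$$h=\frac1\delta,\qquad\Gamma=\frac{2D}{\mu\delta^2},\qquad H=\Gamma-\frac1{1+\mu},$$

this hypothesis reads $H\ge h^2/\mu$.

Let $p=u-\gamma\hat w$ and $S=\sqrt{1-\gamma^2}$. Then $w^Tp=0$ and $\|p\|^2=u^Tp=S^2$, and the component of $p$ orthogonal to $u$ has length $|\gamma|S$. By (3.3), we must prove $\|b\hat d+p\|^2\le1+\mu$. We may suppose $b>0$.

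Put $\varepsilon=r\alpha_{k-1}$ and $q=rs-\varepsilon d$, so that $w=(1+\varepsilon)d+fu-g+q$. Lemma 1 gives $u^Tq\ge0$ and $\|q\|\le\varepsilon\delta$. Therefore

$$(1+\varepsilon)d^Tp=-fS^2+g^Tp-q^Tp\le-(f-|c|)S^2+(1+\varepsilon\delta)|\gamma|S.$$

Using $\gamma^2+S^2=1$, we obtain

$$1+\mu-\|b\hat d+p\|^2\ge A\gamma^2-2B|\gamma|S+CS^2,$$

where

$$A=1+\mu-b^2,\qquad B=\frac{b(h+\varepsilon)}{1+\varepsilon},\qquad C=\mu-b^2+\frac{2bh(f-|c|)}{1+\varepsilon}.$$

Since $A>0$, it suffices to show $C\ge B^2/A$.

From $b\le b_0$ and $1/(1-|c|)\ge1+4c^2$ we have

$$2hf=\frac{\Gamma b_0}{1-b_0}\ge\frac{\Gamma b(1+4c^2)}{1-b}.$$

As $\Gamma\ge h^2/\mu$, this gives

$$2bh(f-|c|)\ge\frac{\Gamma b^2}{1-b}+\frac{4(bhc)^2}\mu-2bh|c|\ge\frac{\Gamma b^2}{1-b}-\frac\mu4.$$

Moreover, $A\ge(1+\mu)(1-b)$, and the Cauchy–Schwarz inequality gives $(h+\varepsilon)^2\le(1+\mu)(H+\varepsilon^2)$. Consequently

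$$C-\frac{B^2}A\ge\frac{3\mu}4-b^2+\frac{\chi b^2}{1-b},\qquad\chi=\frac1{(1+\mu)(1+\varepsilon)}+\frac{\varepsilon(H-\varepsilon)}{(1+\varepsilon)^2}. \tag{3.9}$$

Let $\nu=\mu^{1/3}\le0.64$. We claim that $\chi\ge1-1.1\nu$. If $\varepsilon\le\nu$, then

$$\chi\ge\frac{1-\nu^3}{1+\nu}-\frac{\nu^2}{(1+\nu)^2}=1-\nu-\frac{\nu^4}{(1+\nu)^2}\ge1-1.1\nu.$$

If $\varepsilon>\nu$, then $r\kappa>\nu$, so $r\nu^2\le\sigma$ by hypothesis. The last inequality in (3.1) now gives $\varepsilon\le\nu\Gamma/2$, whence $H\ge2\varepsilon/\nu-1$. Using $1/(1+\mu)\ge1-\mu$ and then $\varepsilon>\nu$, we find

$$\begin{aligned}(1+\varepsilon)^2(\chi-1+\nu)&\ge\nu-\mu+\varepsilon(2\nu-2-\mu)+\varepsilon^2\Big(\frac2\nu-2+\nu\Big)\\&\ge\nu-\mu+\varepsilon(\nu^2-\mu)\ge0.\end{aligned}$$

This proves the claim.

With $\xi=1.1\nu\le0.704$, we conclude that

$$b^2-\frac{\chi b^2}{1-b}\le\frac{b^2(\xi-b)}{1-b}\le\frac{4\xi^3}{27(1-\xi)}<\frac{3\mu}4.$$

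Here the middle inequality is trivial for $b\ge\xi$, and for $b<\xi$ it follows by maximizing $b^2(\xi-b)$. By (3.9), $C>B^2/A$. $\square$

Once sufficient descent is available, convergence follows by the standard argument of [10] and [5].

**Theorem 1.** *Let Assumption 1 hold, and suppose that*

$$\mu\ge\min\{0.26,(r\kappa)^3\}\qquad\text{or}\qquad r\mu^{2/3}\le\sigma.$$

*Then Algorithm 1 is well defined and satisfies (1.3), with $\tau=1-1/(4\mu)$ if $\mu\ge0.26$ and $\tau=1/2$ otherwise. Either it stops at a solution, or $\sum_k\|F_k\|^2<\infty$ and $x_k$ converges to a solution. If $r^3\kappa^2\le\sigma$, these conclusions hold for every $\mu>0$.*

*Proof.* The first assertion follows from Lemmas 1–3. Put $M=1+2/\mu$, so that $\tau\|F_k\|\le\|d_k\|\le M\|F_k\|$. If $\alpha_k<\kappa$, then the step $\alpha_k/\rho$ violates (2.3), and Lipschitz continuity gives $\tau\|F_k\|^2\le(L+\sigma)\rho^{-1}\alpha_k\|d_k\|^2$. Thus

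$$\alpha_k\ge\underline\alpha=\min\Big\{\kappa,\frac{\rho\tau}{(L+\sigma)M^2}\Big\},\qquad\|s_k\|\ge\frac{\sigma\alpha_k^2\|d_k\|^2}{\|F(z_k)\|}\ge\frac{\sigma\underline\alpha^2\tau^2}{1+L\kappa M}\|F_k\|.$$

Every solution $x^*$ lies in the half-space $\{x:F(z_k)^T(x-z_k)\le0\}$, and $x_{k+1}$ is the projection of $x_k$ onto that half-space. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|s_k\|^2.$$

It follows that $\{x_k\}$ is bounded and $\sum_k\|F_k\|^2<\infty$. Any cluster point is therefore a solution. Taking it as $x^*$ shows that the whole sequence converges.

Finally, if $r^3\kappa^2\le\sigma$ and $\mu<(r\kappa)^3$, then $r\mu^{2/3}<\sigma$. $\square$

## 4 Counterexamples

By the scaling in Section 2, we take $\kappa=1$ in all proofs of this section. We prescribe a finite run first and find $F$ afterwards. This use of extension theorems is standard in operator interpolation; see [9].

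A *formal run* of length $N$ consists of nonzero vectors $F_0,\dots,F_N$ and $v_0,\dots,v_{N-1}$, together with steps $\alpha_0=\dots=\alpha_{N-2}=1$ and $\alpha_{N-1}\in\{1,\rho,\rho^2,\dots\}$. Starting from $x_0=0$, we define $d_k$ by (2.1)–(2.2) and put

$$z_k=x_k+\alpha_kd_k,\qquad s_k=\frac{\alpha_kv_k^Td_k}{\|v_k\|^2}v_k,\qquad x_{k+1}=x_k+s_k.$$

We require $F_k^Td_k<0<v_k^Td_k$ and $w_k\ne0$ for $k<N$. The identities (3.3) hold for formal runs as well.

**Lemma 4.** *Suppose that a formal run satisfies*

$$(F_i-F_j)^T(x_i-x_j)>0\quad(i\ne j), \tag{4.1}$$

$$F_i^T(x_i-z_j)>0\quad(\text{all } i,j), \tag{4.2}$$

$$v_j^T(z_i-z_j)>0\quad(j<i). \tag{4.3}$$

*If $\alpha_{N-1}<1$, suppose also that $z'=x_{N-1}+\rho^{-1}\alpha_{N-1}d_{N-1}$ lies outside the convex hull of the points $x_i,z_j$. Then there is an $F$ satisfying Assumption 1 on which Algorithm 1 reproduces the run for all sufficiently small $\sigma$.*

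*Proof.* Assign the value $F_i$ to $x_i$ and the value $-t^{j+1}v_j$ to $z_j$. For small $t>0$, conditions (4.1)–(4.3) make the monotonicity inequality strict for every pair of these points.

If $\alpha_{N-1}<1$, choose $v'$ such that $v'^T(z'-y)>0$ for each of these points $y$. Assigning a large positive multiple of $v'$ to $z'$ preserves strict monotonicity. The choice $y=x_{N-1}$ shows that $v'^Td_{N-1}>0$.

Denote the finitely many pairs of points and values by $(p_i,q_i)$. For some $\lambda>0$ they satisfy $(q_i-q_j)^T(p_i-p_j)\ge\lambda\|q_i-q_j\|^2$, so the map $p_i\mapsto p_i-2\lambda q_i$ is nonexpansive. By Kirszbraun's theorem [4], a nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.

Compose such an extension with the projection onto a closed ball containing all $p_i-2\lambda q_i$, and call the result $P$. By Brouwer's theorem, $P$ has a fixed point. Hence $F=(I-P)/(2\lambda)$ satisfies Assumption 1, and $F(p_i)=q_i$.

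Since $F(z_k)^Td_k<0$, each $\alpha_k$ satisfies (2.3) for small $\sigma$. If $\alpha_{N-1}<1$, then $F(z')^Td_{N-1}>0$, and monotonicity shows that all longer trial steps are rejected. $\square$

The first example concerns large $r\kappa$.

**Theorem 2.** *Fix $\rho\in(0,1)$.*

*(i) Let $0<\mu<\sqrt3$ and $\tau>1-1/(4\mu)$. For all sufficiently large $r\kappa$, there are a problem in $\mathbb R^3$ satisfying Assumption 1 and a starting point such that $F_2^Td_2>-\tau\|F_2\|^2$ for all sufficiently small $\sigma$.*

*(ii) Let $0<\mu\le0.2505$. For all sufficiently large $r\kappa$, there are a problem in $\mathbb R^4$ satisfying Assumption 1 and a starting point such that Algorithm 1 breaks down for all sufficiently small $\sigma$.*

*Proof.* Let $e_0,e_1,e_2,e_3$ be orthonormal and let $\eta=r^{-2}$. All limits are taken as $r\to\infty$. We choose $v_k=\hat d_k+\eta e_{k+1}$. The direction $d_k$ will lie in the span of $e_0,\dots,e_k$, so that

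$$x_{k+1}-z_k=\frac{\eta\alpha_k\|d_k\|}{1+\eta^2}(e_{k+1}-\eta\hat d_k). \tag{4.4}$$

(i) Take $\alpha_0=\alpha_1=1$ and

$$F_0=-e_0,\qquad F_1=\sqrt r\,e_1,\qquad F_2=ru_2,\qquad u_2=\tfrac12\big(\sqrt{1+\mu^2}\,e_0+\sqrt{3-\mu^2}\,e_2\big).$$

For $k=1$ we have $c=0$, $b\to1$ and $\gamma\to0$. By (3.3),

$$\frac{d_1}{\sqrt r}\to\frac{e_0}\mu-e_1,\qquad\hat d_1\to p=\frac{e_0-\mu e_1}{\sqrt{1+\mu^2}}.$$

Note that $u_2^Tp=1/2$. For $k=2$, the term $rs_1$ has length of order $r^{3/2}$ and dominates $w_1$. Thus $c=0$, $b\to1$, $\hat w\to p$ and $a,\gamma\to1/2$. It follows that

$$\frac{d_2}{\|F_2\|}\to\frac p{2\mu}-u_2,\qquad-\frac{F_2^Td_2}{\|F_2\|^2}\to1-\frac1{4\mu}. \tag{4.5}$$

To obtain (4.1) and (4.2), we check that, for large $r$,

$$F_i^T(x_i-y)>0\quad\text{for every other point } y \text{ of the run}. \tag{4.6}$$

For $y=z_{i-1}$ this follows from (4.4). For $y\in\{z_i,x_{i+1}\}$ it follows from $F_i^Td_i<0$ and $F_i^Te_{i+1}=0$. For $i=1$ and $y=x_0$ it follows from $F_1^Tv_0>0$. In the remaining cases, the vector from the earlier point to the later one has limiting direction $p$, and $F_0^Tp<0<F_2^Tp$.

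Condition (4.3) holds because $e_0^Tp>0$. Lemma 4 and (4.5) now prove (i).

(ii) If $F_2^Td_2\ge0$, the run above, placed in $\mathbb R^4$, already breaks down. By (4.5) this covers $\mu<1/4$. So let $1/4\le\mu\le0.2505$ and $F_2^Td_2<0$.

Choose a power $\alpha_2$ of $\rho$ in $(\rho r^{-2},r^{-2}]$, and put $F_3=\frac r{10}u_3$. Here $u_3$ is the unit vector in the span of $d_2,u_2,e_3$ with

$$u_3^Tu_2=0,\qquad u_3^T\hat d_2=3/5,\qquad u_3^Te_3>0.$$

By (4.5), this vector exists, and both $u_3^Te_3$ and $u_3^Tp$ have positive limits.

The previous checks of (4.6) extend to the new points, using also $F_1^Tp<0$. The only additional case is $i=3$ with $y\in\{z_1,x_2\}$. There $\|s_2\|$ has order $1/r$, whereas $\|x_2-z_1\|=O(r^{-3/2})$. So $x_3-y$ has direction $\hat d_2+o(1)$, and (4.6) holds.

Next, $v_0^T(z_2-z_0)>0$ as before, and

$$v_1^T(z_2-z_1)=\alpha_2v_1^Td_2,\qquad\frac{v_1^Td_2}{\|F_2\|}\to\frac1{2\mu}-\frac12>0.$$

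This gives (4.3). The function $y\mapsto v_1^T(y-x_2)$ is at most $\alpha_2v_1^Td_2$ at all points of the run and equals $\rho^{-1}\alpha_2v_1^Td_2$ at $z'$. Hence Lemma 4 applies.

For $k=3$ we have $f=1/10$, $a=3/5$, $c=0$ and $r\|s\|\to0$. By (4.5), the limiting values of $D$ and $\delta$ satisfy $0\le D\le0.002$ and $2.98\le\delta^2\le3$. In the limit, therefore,

$$b=\frac{f\delta}{f\delta+D/\mu}>0.955,\qquad\gamma^2=\frac{(f+a\delta)^2}{1+2D+f^2+\delta^2+2af\delta}<0.311.$$

Thus $ab-\gamma^2>0.262>\mu$, and (3.3) gives $F_3^Td_3>0$. $\square$

*Remark 1.* Monotonicity cannot be dropped from Lemma 2. In the proof of (i), take instead $u_2=e_0$ and $v_1=-e_1$, and interpolate the data by any Lipschitz map. Then $ab-\gamma^2\to(1+\mu^2)^{-1/2}>1/2$, so (3.5) fails.

The second example covers every value of $r\kappa$. Inequality (3.8) keeps the quotient $\mu\|d_k\|^2/(-F_k^Td_k)$ below $2(1+\mu)$. We construct a run along which the shift $rs_{k-1}$ increases this quotient slightly at each iteration, until an ascent direction becomes possible.

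**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $r,\kappa>0$, $\rho\in(0,1)$ and*

$$0<\mu\le c_0\min\{1,(r\kappa)^3\}.$$

*Then there are a problem satisfying Assumption 1 and a starting point such that, for all sufficiently small $\sigma$, Algorithm 1 generates a direction with $F_N^Td_N>0$. Both $N$ and the dimension are $O(1+1/(r\kappa))$.*

*Proof.* Define $\varepsilon$, $\phi$ and $\psi$ by

$$\varepsilon=\frac r{3+r},\qquad\mu=1000\phi^3,\qquad\psi=\sqrt{1-\phi^2}.$$

Since $\varepsilon\ge\min\{1,r\}/4$, we can make $\phi/\varepsilon$ smaller than any prescribed absolute constant by the choice of $c_0$. All implied constants below are absolute, and $A\simeq B$ means $A=B(1+O(\phi))$.

Let $e_*,e_0,e_1,\dots$ be orthonormal. Take all $\alpha_k=1$ and put

$$v_0=e_0+e_1+e_2,\qquad v_k=e_0-e_k+e_{k+2}+\sqrt r\,e_*,\qquad u_k=\psi e_k-\phi e_0\quad(k\ge1).$$

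The last $v_k$ and the last $u_k$ will be changed in Step 3. We write $F_k=f_ku_k$ for $k\ge1$, and

$$s_k=\ell_kv_k,\qquad X_k=e_0^Td_k,\qquad Q_k=-F_k^Td_k,\qquad R_k=\frac{\mu X_k^2}{Q_k}.$$

*Step 1: the first direction.* Set

$$\ell_0=\frac1{3(2+r)},\qquad d_0=-F_0=\tfrac12(e_0-r\ell_0v_0),\qquad f_1=\frac\phi2.$$

Then $v_0^Td_0/\|v_0\|^2=\ell_0$, as required. Also $1/3<X_0<1/2$, and the $e_1$- and $e_2$-coordinates of $d_0$ lie in $(-1/6,0)$.

We have $w_0=F_1+e_0$, so $F_1^Tw_0=-f_1^2$ and $\|w_0\|^2=1-3f_1^2$. With $T=-\theta_1$, this gives

$$d_1=Te_0+(T-1)F_1+\beta_1d_0,\qquad T\simeq\frac{f_1^2}\mu=\frac1{4000\phi},\qquad0\le\beta_1=O(\phi^2).$$

Consequently $X_1\simeq T$, $Q_1\simeq Tf_1^2$, $R_1\simeq1$ and $\|d_1-X_1e_0\|\le0.6\phi X_1$.

*Step 2: increasing $R_k$.* We maintain the conditions

$$\tfrac12\le R_k\le11,\qquad0<f_k\le\phi X_k,\qquad\|d_k-X_ke_0\|\le\phi X_k, \tag{4.7}$$

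which hold for $k=1$. As long as $R_k<5$, define

$$f_{k+1}=-u_{k+1}^T(d_k-F_k+rs_k).$$

This choice makes $F_{k+1}^Tw_k=0$, so that

$$d_{k+1}=-F_{k+1}+\beta_{k+1}d_k. \tag{4.8}$$

In particular, $d_k$ lies in the span of $e_0,\dots,e_{\max\{k,2\}}$. By (4.7), $\ell_k\simeq X_k/(3+r)$. The $e_*$-coordinate of $w_k$ is positive, so $w_k\ne0$.

We have $u_{k+1}^Tv_k=-\phi$, $u_{k+1}^Tu_k=\phi^2$ and $u_{k+1}^Td_k\simeq-\phi X_k$. The last relation is exact for $k\ge2$, and for $k=1$ its error is $O(\beta_1)$. Hence

$$f_{k+1}\simeq(1+\varepsilon)\phi X_k.$$

It follows that $\mu f_{k+1}\|d_k\|=O(\phi)Q_k$, and so

$$\beta_{k+1}\simeq\frac{f_{k+1}^2}{Q_k}\simeq\frac{(1+\varepsilon)^2R_k}{1000\phi}. \tag{4.9}$$

Thus $\beta_{k+1}$ has order $1/\phi$, and (4.8) yields

$$X_{k+1}=\beta_{k+1}X_k+\phi f_{k+1}\simeq\beta_{k+1}X_k,\qquad Q_{k+1}\simeq\beta_{k+1}f_{k+1}\phi X_k.$$

Therefore

$$R_{k+1}\simeq(1+\varepsilon)R_k,\qquad f_{k+1}=O(\phi^2)X_{k+1}.$$

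For small $\phi/\varepsilon$ we get $(1+\varepsilon/2)R_k\le R_{k+1}\le11$. So $k=O(1/\varepsilon)$ throughout this step.

By (4.8), the ratio $\|d_k-X_ke_0\|/X_k$ grows by at most $f_{k+1}/X_{k+1}=O(\phi^2)$ in one iteration. It therefore stays below $0.6\phi+O(\phi^2/\varepsilon)\le\phi$. This proves (4.7) for $k+1$.

Let $J$ be the first index with $R_J\ge5$. Then $2\le J=O(1/\varepsilon)$. Step 1 and (4.9) also show that $X_0<\dots<X_J$ and

$$2\le\frac{\ell_{i-1}}{\ell_{i-2}}\le\frac1{40\phi},\qquad\frac{f_i}{f_{i-1}}\le\frac1{40\phi}\qquad(2\le i\le J). \tag{4.10}$$

*Step 3: the ascent direction.* Put $N=J+1$ and redefine

$$v_J=\hat d_J+\phi e_N,\qquad u_N=\psi e_N+\phi e_0,\qquad f_N=\phi\|d_J\|.$$

Then $s_J=(d_J+\phi\|d_J\|e_N)/(1+\phi^2)$, and (4.7) gives

$$u_N^Ts_J\simeq2\phi\|d_J\|,\qquad u_N^Tw_J\simeq2(1+r)\phi\|d_J\|,\qquad\|w_J\|\simeq(1+r)\|d_J\|.$$

In the notation of (3.3) with $k=N$, we have $c=-\phi^2$, $a\simeq\phi$, $b\simeq R_J\phi$ and $\gamma\simeq2\phi$. Hence

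$$ab-\gamma^2=\big(R_J-4+O(\phi)\big)\phi^2>1000\phi^3=\mu,$$

and so $F_N^Td_N>0$.

*Step 4: the hypotheses of Lemma 4.* We first compare $x_i$ with later points. The vectors $F_0,\dots,F_J$ have positive pairwise inner products. Moreover, $F_i^Td_i<0$ for $i\le J$, and $F_0^Td_1\le-T(X_0-O(\phi))<0$. By (4.8), $F_i^Td_j<0$ for $0\le i\le j\le J$. The definitions of $v_j$ give $F_i^Tv_j<0$ in the same range. Thus

$$F_i^T(x_i-z_j)>0\quad(j\ge i),\qquad F_i^T(x_i-x_j)>0\quad(j>i). \tag{4.11}$$

We now compare $x_i$ with the points of index $j<i$.

For $i=1$, we have $u_1^Ts_0>0>u_1^Td_0$. For $i=N$, we have $u_N^Ts_j>0$ and $u_N^Td_j=\phi X_j<u_N^Ts_J$ for all $j\le J$. In both cases $F_i^T(x_i-x_j)$ and $F_i^T(x_i-z_j)$ are positive.

Let $2\le i\le J$. For $j<i$ we have $u_i^Td_j\le-\phi X_j$. Also $u_i^Tv_j=-\phi$, except that $u_i^Tv_{i-2}=\psi-\phi$. If $j\le i-2$, then (4.10) gives

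$$u_i^T(x_i-z_j)>u_i^T(x_i-x_j)\ge\psi\ell_{i-2}-2\phi\ell_{i-1}>0.$$

If $j=i-1$, then $u_i^T(x_i-z_j)\ge\phi(X_j-\ell_j)>0$, and (4.10) gives

$$(F_i-F_j)^T(x_i-x_j)=\ell_j\big((\psi+\phi)f_j-\phi f_i\big)>0.$$

Together with (4.11), these inequalities prove (4.1) and (4.2).

Finally, $v_j$ is orthogonal to $x_{j+1}-z_j$. For $j<i\le J$ we therefore have

$$v_j^T(z_i-z_j)=v_j^Td_i+\sum_{j<l<i}\ell_l\,v_j^Tv_l.$$

Each $v_j^Tv_l$ in this sum is nonnegative, and $v_j^Td_i\ge(1-2\phi)X_i>0$ by (4.7). This proves (4.3). Lemma 4, applied in the span of $e_*,e_0,\dots,e_N$, completes the proof. $\square$

Theorems 1–3 together locate the threshold defined in Section 2.

**Corollary 1.** *For all $r,\kappa>0$,*

$$c_0\min\{1,(r\kappa)^3\}\le\mu_*(r\kappa)\le\min\{0.26,(r\kappa)^3\}.$$

*For all sufficiently large $r\kappa$, we have $0.2505\le\mu_*(r\kappa)\le0.26$.*

## 5 Conclusions

On solvable Lipschitz monotone equations, the least value of $\mu$ above which the method of Koorapetse and Kaelo converges for all $\sigma$ and $\rho$ has exact order $\min\{1,(r\kappa)^3\}$. The descent constant $1-1/(4\mu)$ is valid for $\mu\ge0.26$, and it is optimal among constants depending only on $\mu$ when $0.26\le\mu<\sqrt3$.

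The counterexamples use a small $\sigma$, and we have not bounded their Lipschitz constants. Some restriction on $\sigma$ is unavoidable, since Theorem 1 excludes breakdown when $\sigma\ge r\mu^{2/3}$. We have not determined the best constant in the cubic law, the exact threshold for large $r\kappa$, or the best descent constant for $\mu\ge\sqrt3$. We make no claim that a smaller $\mu$ makes the method faster.
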